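\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\ddt}{\tfrac{{\rm d}}{{\rm d}t}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{thm}[definition]{Theorem}
\newtheorem{lem}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[definition]{Remark}

\title{On the uniform passivation of linear time-varying systems by linear and nonlinear feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask when feedback can make a linear time-varying system passive with a stored energy that is uniformly comparable to the squared norm of the state. The control enters the quadratic supply rate through the penalty $\|u\|^2$. If some causal linear controller with arbitrary memory achieves this, then so does a static linear state feedback with a quadratic Hamiltonian. The ratio of the two comparison constants grows at most by the factor $8(n+1)^2$, where $n$ is the order of the plant, and the order $n^2$ is optimal. No controllability, observability or strictness is assumed. Nonlinear feedback, however, is strictly more powerful. We give a time-varying plant of order two which is uniformly passivated by a nonlinear state feedback and by no causal linear controller. For time-invariant plants of order three, nonlinear feedback can improve the lower energy bound by an arbitrarily large factor.
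\end{abstract}

\section{Introduction}

This paper deals with linear time-varying plants
\begin{align}
\label{plant}
\begin{split}
\dot x(t)&=A(t)x(t)+B(t)u(t)+G(t)v(t),\\
y(t)&=C(t)x(t)+D(t)v(t),\qquad t\geq0,
\end{split}
\end{align}
with state $x(t)\in\R^n$, control $u$ and port variables $v,y$, together with the supply rate
\begin{align}
\label{supply}
w\coloneqq 2v^Ty-\|L(t)x\|^2-\|u\|^2.
\end{align}
Without control and with $L=0$, this is the supply rate of impedance passivity. For $C=0$ and $D=\frac12I$ it describes scattering passivity, that is, an $L^2$ gain of at most one from $v$ to $(Lx,u)$. We call a controller \emph{uniformly passivating} if, for some $0<\alpha\leq\beta$, the closed loop started at any time $s$ satisfies
\begin{align}
\label{estimate}
\alpha\|x(t)\|^2\leq\beta\|x(s)\|^2+\int_s^tw,\qquad t\geq s.
\end{align}
For a static feedback this means that the closed loop has a storage function $V$, quadratic or not, with
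\begin{align}
\label{bounds}
\alpha\|x\|^2\leq V(t,x)\leq\beta\|x\|^2.
\end{align}
These two bounds are what turns an energy balance into a uniform stability estimate.

Gernandt and Haller \cite{GH21} rewrite stable and stabilizable time-invariant descriptor systems in port-Hamiltonian (pH) form. Their Hamiltonians are quadratic and come from Lyapunov inequalities and Bernoulli equations; see \cite{MR26} for evolution equations. Behind such results lies the question whether anything is lost by using only quadratic Hamiltonians and static linear feedback for a linear plant.

For passive time-varying systems, Morandin and Hinsen \cite{MH24} show that the available storage is quadratic, and the relation to Kalman--Yakubovich--Popov (KYP) inequalities and pH systems is worked out in \cite{CGH24}; see also \cite{AM74}. The available storage inherits the upper bound in \eqref{bounds}, but it may vanish. The required supply inherits the lower bound, but it may be infinite. For control design, it is classical that the infimal $L^2$ gain of a time-invariant plant is lowered neither by dynamics in a state feedback \cite{KPR88} nor by nonlinear controllers \cite{KP86}. Initial states and time-varying plants are treated in \cite{KNP91,RNK91}. These results concern infima or strict gain bounds and do not provide \eqref{bounds}.

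Our first goal is to show that memory is dispensable for linear controllers. If any causal linear controller achieves \eqref{estimate}, then a static feedback $u=-B^TQx$ has the storage function $x^TQ(t)x$, where
\[
\tfrac{\alpha}{4}I\leq Q(t)\leq2(n+1)^2\beta I,
\]
see Theorem~\ref{thm:linear}. The constants depend neither on the coefficients nor on the order of the controller, which may be infinite. For plants without control this gives a KYP lemma with uniform bounds and without controllability or observability assumptions.

Our second goal is to show that nonlinearity is not dispensable. Theorem~\ref{thm:nonlinear} gives a time-varying plant of order two which can be uniformly passivated, but not by a causal linear controller. Theorem~\ref{thm:lti} gives an unbounded quantitative gap for time-invariant plants of order three. Advantages of nonlinear feedback are known for plants with structured uncertainty \cite{Pet85,BM99} and for the peak-to-peak gain \cite{Sto95}. In our examples the plant is known exactly and there is a single quadratic supply rate. We are not aware of an earlier separation in this setting.

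Section~\ref{sec:pre} fixes the classes of controllers and contains a matrix estimate. Section~\ref{sec:sup} provides two lemmas on superpositions of trajectories. Linear controllers are treated in Section~\ref{sec:lin} and nonlinear ones in Section~\ref{sec:nonlin}.

\section{Preliminaries}
\label{sec:pre}

All coefficients in \eqref{plant} and \eqref{supply} are real, piecewise continuous and locally bounded. Inputs belong to $L^2_{\rm loc}$, and $u$ or $v$ may be absent. We write $\|\cdot\|$ for the Euclidean and the spectral norm, and $|\Theta|$ for the matrix with entries $|\Theta_{ki}|$. A trajectory $\omega=(x,u,v)$ that starts at time $s$ is extended by zero to $[0,s)$.

\begin{definition}
\label{def:lin}
A \emph{linear controller} consists of
\begin{itemize}
\item[\rm (i)] a linear map $\Kc:v\mapsto u$ between the $L^2_{\rm loc}$ spaces which is causal, i.e., $v=0$ on $[0,t]$ implies $\Kc v=0$ on $[0,t]$;
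\item[\rm (ii)] functions $u_{s,x_0}\in L^2_{\rm loc}$ for $s\geq0$, $x_0\in\R^n$, which vanish on $[0,s)$ and satisfy $u_{s,0}=0$.
\end{itemize}
For $v$ vanishing on $[0,s)$, the \emph{trajectory started at $(s,x_0)$} is the solution of \eqref{plant} with $x(s)=x_0$ and $u=u_{s,x_0}+\Kc v$. The controller \emph{achieves $(\alpha,\beta)$} if all these trajectories satisfy \eqref{estimate}.
\end{definition}

This includes every well-posed linear dynamic controller, of finite or infinite order, which is at rest when it is switched on. The controller may measure both $x$ and $v$, and it may know the coefficients for all times.

A \emph{static feedback} is a law $u=\kappa(t,x)$ with $\kappa(t,0)=0$ which is measurable in $t$ and globally Lipschitz in $x$, uniformly on compact time intervals. A \emph{storage function} for it satisfies
\[
V(t,x(t))\leq V(s,x(s))+\int_s^tw
\]
along the closed loop. A static feedback achieves $(\alpha,\beta)$, meaning that \eqref{estimate} holds, if and only if it has a storage function with \eqref{bounds}. Indeed, as in \cite{Wil72}, one can take $V(s,x_0)\coloneqq\sup_{t\geq s,\,v}\big(\alpha\|x(t)\|^2-\int_s^tw\big)$, where $x(s)=x_0$.

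We call a symmetric matrix function $Q$ \emph{admissible} if, on each compact interval, $t\mapsto Q(t)-\gamma tI$ is nonincreasing for some $\gamma\geq0$. Such a function is locally bounded and differentiable almost everywhere. If $x$ is absolutely continuous, then $h\coloneqq x^TQx$ locally satisfies $h(t)-h(s)\leq c\int_s^t(1+\|\dot x\|)$ for $s\le t$ and some $c$. Hence $h$ is the sum of an absolutely continuous and a nonincreasing function, and
\begin{align}
\label{auc}
h(t)-h(s)\leq\int_s^t\dot h,\qquad s\leq t.
\end{align}
See \cite{MH24} for a detailed study of this type of regularity.

The order $n$ enters our bounds only through the next lemma. It is a time-varying relative of the comparison of peak and RMS gains by Boyd and Doyle \cite{BD87}.

\begin{lem}
\label{lem:abs}
Let $\Theta$ be a lower triangular matrix with $\|\Theta\|\leq1$ such that each block $(\Theta_{ki})_{k>m,\,i\leq m}$ has rank at most $n$. Then $\big\||\Theta|\big\|\leq2n+1$.
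\end{lem}

\begin{proof}
The diagonal contributes at most one. It therefore suffices to show that $\sum_{i<k}|\Theta_{ki}|\lambda_i\mu_k\leq2n$ for all unit vectors $\lambda,\mu$ with positive entries.

Divide $(0,1]$ into consecutive intervals of lengths $\lambda_i^2$, and let $i(r)$ be the index of the interval containing $r$. Define $k(r)$ in the same way from the lengths $\mu_k^2$. Writing the sum as an integral over $(0,1]^2$ and integrating along antidiagonals gives
\begin{align}
\label{anti}
\sum_{i<k}|\Theta_{ki}|\lambda_i\mu_k=\int_0^2\int_{I_\sigma}\frac{|\Theta_{k(\sigma-r),i(r)}|}{\mu_{k(\sigma-r)}\lambda_{i(r)}}\,{\rm d}r\,{\rm d}\sigma,
\end{align}
where $I_\sigma\coloneqq\{r\mid r,\sigma-r\in(0,1],\ i(r)<k(\sigma-r)\}$.

Fix $\sigma$ with $I_\sigma\neq\emptyset$ and put $m\coloneqq\max_{r\in I_\sigma}i(r)$. Since $i(r)$ is nondecreasing and $k(\sigma-r)$ is nonincreasing in $r$, we have $i(r)\leq m<k(\sigma-r)$ on $I_\sigma$. A singular value decomposition of the block belonging to $m$ yields vectors with $\Theta_{ki}=g_k^Th_i$ for $i\leq m<k$, $\sum_k\|g_k\|^2\leq n$ and $\sum_i\|h_i\|^2\leq n$. By the Cauchy--Schwarz inequality, the inner integral in \eqref{anti} is at most
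\[
\Big(\int_{I_\sigma}\frac{\|g_{k(\sigma-r)}\|^2}{\mu_{k(\sigma-r)}^2}\,{\rm d}r\Big)^{1/2}\Big(\int_{I_\sigma}\frac{\|h_{i(r)}\|^2}{\lambda_{i(r)}^2}\,{\rm d}r\Big)^{1/2}\leq n.\qedhere
\]
\end{proof}

\section{Superpositions of trajectories}
\label{sec:sup}

Since $w$ may be indefinite, the estimate \eqref{estimate} does not carry over to a sum of trajectories with different starting times. It does carry over, with a controlled loss, to a complete orthogonal family of such sums.

\begin{lem}
\label{lem:mix}
Let a linear controller achieve $(\alpha,\beta)$, and let $\omega_i$ be finitely many trajectories started at $(s_i,\xi_i)$. Let $\Theta$ be orthogonal with $\big\||\Theta|\big\|\leq2n+1$ and put
\[
\omega^k=(x^k,u^k,v^k)\coloneqq\sum_i\Theta_{ki}\omega_i.
\]
If $t_k\geq 0$ are such that $v^k=0$ on $(t_k,\infty)$, then
\begin{align}
\label{mix}
\frac\alpha4\sum_k\|x^k(t_k)\|^2\leq2(n+1)^2\beta\sum_i\|\xi_i\|^2+\sum_k\int_0^{t_k}w(\omega^k).
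\end{align}
\end{lem}

\begin{proof}
Put $\rho\coloneqq\beta\sum_i\|\xi_i\|^2$. Write $\omega_i=\varphi_i+\psi_i$, where $\varphi_i$ is started at $(s_i,\xi_i)$ with $v=0$, and split $\omega^k=\varphi^k+\psi^k$ accordingly. By linearity and causality, $\psi^k$ is the trajectory started at $(0,0)$ with port input $v^k$. We denote the states of $\varphi^k$ and $\psi^k$ by $x^k_\varphi$ and $x^k_\psi$.

We have $w\leq0$ wherever $v=0$. Hence, by \eqref{estimate}, the state of $\varphi_i$ is bounded by $\sqrt{\beta/\alpha}\,\|\xi_i\|$, and the triangle inequality gives
\begin{align}
\label{free}
\alpha\sum_k\|x_\varphi^k(t_k)\|^2\leq(2n+1)^2\rho.
\end{align}

Next, consider the quadratic polynomial
\[
f(\lambda)\coloneqq\sum_k\int_0^{t_k}w(\varphi^k+\lambda\psi^k),
\]
which satisfies $f(0)\leq0$. Let $\tau$ exceed all $s_i$ and $t_k$. The $k$th integrand is nonpositive after $t_k$, and $\varphi_i+\lambda\psi_i$ is a trajectory started at $(s_i,\xi_i)$. The orthogonality of $\Theta$ and \eqref{estimate} thus yield
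\[
f(\lambda)\geq\sum_k\int_0^\tau w(\varphi^k+\lambda\psi^k)=\sum_i\int_{s_i}^\tau w(\varphi_i+\lambda\psi_i)\geq-\rho.
\]
We now apply \eqref{estimate} to $\psi^k$ and express the leading coefficient of $f$ by three of its values:
\begin{align}
\label{forced}
\begin{split}
\alpha\sum_k\|x_\psi^k(t_k)\|^2&\leq\sum_k\int_0^{t_k}w(\psi^k)\\
&=2f(0)+2f(1)-4f(\tfrac12)\leq2f(1)+4\rho.
\end{split}
\end{align}
By \eqref{free} and \eqref{forced}, the left-hand side of \eqref{mix} is at most $f(1)+\big(2+\frac12(2n+1)^2\big)\rho$. Finally, $2+\frac12(2n+1)^2\leq2(n+1)^2$.
\end{proof}

A \emph{dual trajectory} is a triple $\pi=(p,q,v)$ on a compact interval, with $q,v\in L^2$, which solves
\[
\dot p=-A^Tp+C^Tv-L^Tq.
\]
We associate with it the quadratic form
\[
g(\pi)\coloneqq2p^TGv-2v^TDv-\|B^Tp\|^2-\|q\|^2.
\]
If $\omega=(x,u,v)$ solves \eqref{plant} with the same $v$, then
\begin{align}
\label{pair}
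\ddt(2p^Tx)=\Lambda(\pi,\omega)\coloneqq2\big(v^TCx-q^TLx+p^TBu+p^TGv\big).
\end{align}
Moreover, for arbitrary values of $p,q,x,u,v$,
\begin{align}
\label{square}
\Lambda=w+g+\|Lx-q\|^2+\|u+B^Tp\|^2\geq w+g.
\end{align}

The next lemma joins pieces of dual trajectories whose second moments match. The construction is a cascade of orthogonal sections, as in the realization theory of time-varying lossless systems \cite{DV98}.

\begin{lem}
\label{lem:join}
Let $0\le\tau_0<\dots<\tau_N$. For $0\leq m\leq N$ let $\mathcal A_m,\mathcal B_m$ be finite families in $\R^n$. For $1\leq m\leq N$ let $\mathcal P_m$ be a finite family of dual trajectories on $[\tau_{m-1},\tau_m]$, and let $\mathcal P_0,\mathcal P_{N+1}$ be empty. Assume that, for $0\leq m\leq N$,
\begin{align}
\label{balance}
\sum_{\mathcal P_m}p(\tau_m)p(\tau_m)^T+\sum_{\mathcal B_m}bb^T=\sum_{\mathcal P_{m+1}}p(\tau_m)p(\tau_m)^T+\sum_{\mathcal A_m}aa^T.
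\end{align}
Then there exist a Euclidean space $\Hc$ with orthonormal bases $(e_i)$ and $(f_k)$, grid points $s_i,t_k$, enumerations $(b_i)$ and $(a_k)$ of the members of all $\mathcal B_m$ and $\mathcal A_m$, padded with zero vectors, and a linear map $\Hc\ni h\mapsto\pi^h=(p^h,q^h,v^h)$ with the following properties.
\begin{itemize}
\item[\rm (a)] $\pi^h$ is a dual trajectory between consecutive grid points and vanishes outside $[\tau_0,\tau_N]$. The jump of $p^h$ at $\tau_m$ is
\[
\sum_{s_i=\tau_m}(e_i^Th)\,b_i-\sum_{t_k=\tau_m}(f_k^Th)\,a_k.
\]
\item[\rm (b)] $\pi^{e_i}$ vanishes before $s_i$, and $\pi^{f_k}$ vanishes after $t_k$.
\item[\rm (c)] $\sum_k\int g(\pi^{f_k})=\sum_m\sum_{\pi\in\mathcal P_m}\int g(\pi)$.
\item[\rm (d)] The orthogonal matrix $\Theta_{ki}\coloneqq f_k^Te_i$ satisfies $\big\||\Theta|\big\|\leq2n+1$.
\end{itemize}
\end{lem}

\begin{proof}
Recall that two matrices of equal size with $X_1X_1^T=X_2X_2^T$ satisfy $X_2=X_1U$ for some orthogonal $U$.

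Let $e_{1-n},\dots,e_\ell$ be the standard basis of $\Hc\coloneqq\R^{\ell+n}$, where $\ell$ is the number of steps performed below. We maintain a matrix $X\in\R^{n\times n}$ and a matrix $Y$ with $n$ orthonormal columns in $\Hc$. Initially $X=0$ and $Y=[e_{1-n},\dots,e_0]$. The \emph{$i$th step} has data $(\xi,a)\in\R^n\times\R^n$ with $XX^T+\xi\xi^T\geq aa^T$. We choose $X'\in\R^{n\times n}$ with $X'X'^T=XX^T+\xi\xi^T-aa^T$, then an orthogonal $U$ with $[X',a]=[X,\xi]U$, and we define
\[
[Y',f_i]\coloneqq[Y,e_i]U.
\]
Then $(X,Y)$ is replaced by $(X',Y')$. Note that
\begin{align}
\label{step}
X'Y'^T=XY^T+\xi e_i^T-af_i^T.
\end{align}

For $m=0,\dots,N$ we proceed as follows. At the beginning of this stage $XX^T=\sum_{\mathcal P_m}p(\tau_m)p(\tau_m)^T$ holds.

First we perform a step $(b,0)$ for each $b\in\mathcal B_m$, and then a step $(0,a)$ for each $a\in\mathcal A_m$. For these steps we let $(b_i,a_i)$ be the data and put $s_i=t_i=\tau_m$. By \eqref{balance} they are possible, and afterwards $XX^T=\sum_{\mathcal P_{m+1}}p(\tau_m)p(\tau_m)^T$.

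If $m<N$, write $\mathcal P_{m+1}=(\pi_1,\dots,\pi_r)$, where $r\geq n$ after adding zero trajectories. An orthogonal recombination of this family changes none of the quadratic sums in the lemma. So we may assume that the vectors $p_j(\tau_m)$ are the columns of $[X,0]$. Let $y_1,\dots,y_n$ be the columns of $Y$, let $y_{n+1},\dots,y_r$ be the next unused basis vectors $e_i$, and define
\begin{align}
\label{cell}
\pi^h\coloneqq\sum_{j=1}^r(y_j^Th)\,\pi_j\qquad\text{on }(\tau_m,\tau_{m+1}).
\end{align}
Now replace $X$ by $[p_1(\tau_{m+1}),\dots,p_n(\tau_{m+1})]$ and perform the steps $(p_j(\tau_{m+1}),0)$ for $j=n+1,\dots,r$. For these steps we put $b_i=a_i=0$, $s_i=\tau_m$ and $t_i=\tau_{m+1}$. Afterwards $XX^T$ has the value required for the next stage, and by \eqref{step} the vector $XY^Th$ is the left limit of $p^h$ at $\tau_{m+1}$.

At the end $X=0$. We denote the final columns of $Y$ by $f_{\ell+1},\dots,f_{\ell+n}$ and put $a_k=0$, $t_k=\tau_N$ for them. For $i\leq0$ we put $b_i=0$, $s_i=\tau_0$.

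Property (a) follows from \eqref{step} and \eqref{cell}. After the $j$th step, the vectors $f_1,\dots,f_j$ and the columns of the current matrix $Y_j$ form an orthonormal basis of the span of $e_{1-n},\dots,e_j$. This gives (b). Property (c) holds because the vectors $y_j$ in \eqref{cell} are orthonormal.

The same basis shows that $\Theta_{ki}=0$ for $i>k$, and that $\Theta_{ki}=f_k^TY_jY_j^Te_i$ for $i\leq j<k$, $0\leq j\leq\ell$. Extend $\Theta$ by zero rows and columns to the index set $\{1-n,\dots,\ell+n\}$. The blocks belonging to $j<0$ or $j>\ell$ have at most $n$ columns or rows, respectively. Hence Lemma~\ref{lem:abs} applies and gives (d).
\end{proof}

\section{Linearly passivated systems as pH systems}
\label{sec:lin}

We characterize uniform passivation by linear controllers through the KYP inequality of Bernoulli type
\begin{align}
\label{kyp}
\begin{bmatrix}
\dot Q+A^TQ+QA-QBB^TQ+L^TL&QG-C^T\\
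G^TQ-C&-D-D^T
\end{bmatrix}\leq0.
\end{align}
Like Rantzer's proof of the classical KYP lemma \cite{Ran96}, the proof uses a separation argument.

\begin{thm}
\label{thm:linear}
For the plant \eqref{plant} with supply rate \eqref{supply}, the following are equivalent.
\begin{itemize}
\item[\rm (a)] Some linear controller is uniformly passivating.
\item[\rm (b)] There are $0<\alpha'\leq\beta'$ and an admissible $Q$ with $\alpha'I\leq Q(t)\leq\beta'I$ for all $t\geq0$ which solves \eqref{kyp} almost everywhere.
\item[\rm (c)] Some static linear state feedback has a storage function $x^TQ(t)x$ with $\alpha'I\leq Q(t)\leq\beta'I$ for all $t\geq 0$ and some $0<\alpha'\leq\beta'$.
\end{itemize}
If the controller in {\rm (a)} achieves $(\alpha,\beta)$, then {\rm (b)} and {\rm (c)} hold with the same $Q$, the feedback $u=-B^TQx$, and
\[
\alpha'=\alpha/4,\qquad\beta'=2(n+1)^2\beta.
\]
If the plant and the supply rate are time-invariant, then this $Q$ can be chosen constant.
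\end{thm}

\begin{proof}
Assume (b) and let $u=-B^TQx$. Then \eqref{kyp} states that $\ddt(x^TQx)\leq w$ almost everywhere, and (c) follows from \eqref{auc}. A static linear feedback is a linear controller, so (c) implies (a). Now assume (a) and define $\alpha',\beta'$ as stated.

\emph{Step 1.} We show that there is a symmetric matrix function $Z$ such that
\begin{align}
b^TZ(t)b&\geq\|b\|^2/\beta',\qquad -a^TZ(t)a\geq-\|a\|^2/\alpha',\label{Z1}\\
p(t)^TZ(t)p(t)&-p(s)^TZ(s)p(s)\geq\int_s^tg(\pi)\label{Z2}
\end{align}
for all $a,b\in\R^n$, all $0\le s\leq t$ and all dual trajectories $\pi$ on $[s,t]$.

Suppose not. The inequalities \eqref{Z1} for the coordinate vectors and their pairwise sums confine each $Z(t)$ to a nonempty compact polytope. By Tychonoff's theorem, finitely many of the inequalities \eqref{Z1}, \eqref{Z2} are then inconsistent. Let $\tau_0<\dots<\tau_N$ be the times occurring in them. Splitting the dual trajectories at these times preserves inconsistency.

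By Farkas' lemma, a nonnegative combination of the inequalities has a vanishing left-hand side and a positive right-hand side. We absorb the multipliers by scaling the vectors $a,b$ and the trajectories $\pi$. The vanishing of the coefficient of $Z(\tau_m)$ is then exactly \eqref{balance}. With the objects from Lemma~\ref{lem:join}, the positivity reads
\begin{align}
\label{cert}
\frac1{\beta'}\sum_i\|b_i\|^2+\sum_k\int_0^{t_k}g(\pi^{f_k})>\frac1{\alpha'}\sum_k\|a_k\|^2.
\end{align}

Let $\omega_i=(x_i,u_i,v^{e_i})$ be the closed-loop trajectory started at $(s_i,b_i/\beta')$ with port input $v^{e_i}$. This input is allowed by Lemma~\ref{lem:join}~(b). The superposition $\omega^k=\sum_i\Theta_{ki}\omega_i$ has the port input $v^{f_k}$, which vanishes after $t_k$. Hence Lemma~\ref{lem:mix} gives
\begin{align}
\label{mixused}
\alpha'\sum_k\|x^k(t_k)\|^2\leq\frac1{\beta'}\sum_i\|b_i\|^2+\sum_k\int_0^{t_k}w(\omega^k).
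\end{align}

We integrate \eqref{pair} for $\pi^{e_i}$ and $\omega_i$ over $[s_i,\infty)$ and take the jumps of $p^{e_i}$ into account. Since $x_i(t_k)=0$ for $t_k<s_i$, we obtain
\[
2\sum_k\Theta_{ki}\,a_k^Tx_i(t_k)=\frac2{\beta'}\|b_i\|^2+\int_0^\infty\Lambda(\pi^{e_i},\omega_i).
\]
As $\Lambda$ is a quadratic form and $\Theta$ is orthogonal, $\sum_i\Lambda(\pi^{e_i},\omega_i)=\sum_k\Lambda(\pi^{f_k},\omega^k)$. The $k$th term on the right vanishes after $t_k$. Summing over $i$ and using first \eqref{square} and then \eqref{mixused} and \eqref{cert}, we find
\begin{align*}
2\sum_ka_k^Tx^k(t_k)&\geq\frac2{\beta'}\sum_i\|b_i\|^2+\sum_k\int_0^{t_k}\big(w(\omega^k)+g(\pi^{f_k})\big)\\
&>\alpha'\sum_k\|x^k(t_k)\|^2+\frac1{\alpha'}\sum_k\|a_k\|^2.
\end{align*}
This contradicts $2a^Tx\leq\alpha'\|x\|^2+\|a\|^2/\alpha'$. Hence $Z$ exists.

The set of all such $Z$ is convex and compact in the product topology. In the time-invariant case it is invariant under the commuting shifts $Z\mapsto Z(\cdot+\tau)$, $\tau\geq0$. The Markov--Kakutani fixed point theorem then provides a constant $Z$.

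\emph{Step 2.} We show that $Q\coloneqq Z^{-1}$ satisfies (b). The bounds follow from \eqref{Z1}. On a compact interval, \eqref{Z2} with $q=0$ and $v=0$ gives $Z(s)\leq Z(t)+\gamma(t-s)I$ for $s\leq t$ and some $\gamma\geq0$. Therefore $Z(s)\leq(1+\gamma\beta'(t-s))Z(t)$, and so
\[
Q(t)\leq(1+\gamma\beta'(t-s))Q(s)\leq Q(s)+\gamma\beta'^2(t-s)I.
\]
Thus $Q$ is admissible. At a point where $Q$ is differentiable and the coefficients are continuous, \eqref{Z2} with constant $q,v$ yields
\[
p^T\dot Zp+2p^TZ(-A^Tp+C^Tv-L^Tq)\geq g(p,q,v)
\]
for all vectors $p,q,v$. Substituting $p=Qx$, $q=Lx$ and $Q\dot ZQ=-\dot Q$ gives \eqref{kyp}.
\end{proof}

\begin{rem}
\label{rem:ph}
Put $K\coloneqq\frac12Q^{-1}\dot Q$. Define skew-symmetric $J,N$, symmetric $R,S$ and matrices $F,P$ by
\begin{align*}
J-R&=(A-BB^TQ+K)Q^{-1},&S-N&=D,\\
F-P&=G,&F+P&=Q^{-1}C^T.
\end{align*}
Then, almost everywhere, the closed loop is the pH system
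\[
\dot x=((J-R)Q-K)x+(F-P)v,\qquad y=(F+P)^TQx+(S-N)v,
\]
with $\dot Q=QK+K^TQ$, and \eqref{kyp} implies $\left[\begin{smallmatrix}R&P\\P^T&S\end{smallmatrix}\right]\geq0$. This is the form in \cite[Definition~1.1]{CGH24}, except that $Q$ need not be absolutely continuous. Downward jumps cannot be excluded: for $\dot x=v$, $y=C(t)x$ with a positive decreasing step function $C$, the inequality \eqref{kyp} forces $Q=C$ almost everywhere.
\end{rem}

Omitting the control in Theorem~\ref{thm:linear} gives a KYP lemma with uniform bounds.

\begin{corollary}
\label{cor:passive}
Let $\dot x=Ax+Gv$, $y=Cx+Dv$ have a storage function for the supply rate $2v^Ty$ which satisfies \eqref{bounds}. Then it has a quadratic storage function $x^TQ(t)x$ with $\frac\alpha4I\leq Q(t)\leq2(n+1)^2\beta I$, and it is a pH system in the sense of Remark~\ref{rem:ph}.
\end{corollary}

Since $D$ is arbitrary, this also applies to semi-explicit descriptor systems of index one after the algebraic variables have been eliminated. Omitting the port instead gives a time-varying counterpart of \cite[Section~4]{GH21}, with a positive definite Hamiltonian for the closed loop.

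\begin{corollary}
\label{cor:stab}
For $\dot x=Ax+Bu$, the following are equivalent.
\begin{itemize}
\item[\rm (a)] There is $\beta>0$ such that every initial condition $x(s)=x_0$ admits a control with $\|x(t)\|^2+\int_s^t\|u\|^2\leq\beta\|x_0\|^2$ for all $t\geq s$.
\item[\rm (b)] The Bernoulli inequality $\dot Q+A^TQ+QA\leq QBB^TQ$ has a bounded and uniformly positive definite admissible solution.
\end{itemize}
In this case the feedback $u=-B^TQx+v$ and the output $y=B^TQx$ yield a pH system in the sense of Remark~\ref{rem:ph}.
\end{corollary}

\begin{rem}
\label{rem:sharp}
Theorem~\ref{thm:linear} gives $\beta'/\alpha'=8(n+1)^2\beta/\alpha$. The order $n^2$ cannot be improved, as the following example with lacunary eigenvalues in the spirit of \cite{MS65} shows.

Let $n$ be even, $A_0\coloneqq-\diag(81,\dots,81^n)$, $c\coloneqq(1,\dots,1)^T$ and $b\coloneqq(1,-1,\dots,1,-1)^T$. Then $c^Tb=0$ and $|c^Te^{tA_0}b|\leq1$ for $t\geq 0$. Let $S$ be symmetric with $Sc=rc$, $Sb=b/r$ and $S=I$ on $\{b,c\}^\perp$. Consider $A\coloneqq SA_0S^{-1}$ without inputs and with $L=0$. Then \eqref{estimate} holds with $\alpha=1$ and $\sqrt\beta=r^2/n+O(r)$ as $r\to\infty$.

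Let $Q$ be as in Theorem~\ref{thm:linear}~(b). Passing to a limit point of its time averages, we may assume that $Q$ is constant. Then $P\coloneqq SQS$ satisfies $A_0P+PA_0\leq0$, so $|P_{ij}|\leq2\cdot9^{-|i-j|}\sqrt{P_{ii}P_{jj}}$. Consequently
\[
nr^2\alpha'\leq c^TPc\leq\tfrac32\tr P\leq3\,b^TPb\leq3n\beta'/r^2,
\]
and $\beta'/\alpha'\geq\frac14n^2\beta/\alpha$ for large $r$.
\end{rem}

\section{Passivation by nonlinear feedback}
\label{sec:nonlin}

In the examples of this section $v$ is scalar, $C=0$, $L=0$ and $D=\frac12$, so that
\[
w=v^2-\|u\|^2.
\]
The storage functions are built from convex conjugates; see \cite{GTHL06} for this technique in the context of differential inclusions.

Divide $[0,\infty)$ into consecutive blocks $j=1,2,\dots$, and put $\theta_j\coloneqq j/(j+1)$. Block $j$ consists of three consecutive phases of lengths $j$, $j$ and $3j$, in which the plant is
\begin{align}
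\label{example}
\begin{aligned}
&\text{phase 0:}&\dot x_1&=-x_1+\sqrt{2\theta_j}\,v,&\dot x_2&=-x_2+\sqrt{2\theta_j}\,v,\\
&\text{phase 1:}&\dot x_1&=x_1+\sqrt2\,u,&\dot x_2&=-x_2+\sqrt2\,v,\\
&\text{phase 2:}&\dot x_1&=-x_1+\sqrt2\,v,&\dot x_2&=x_2+\sqrt2\,u.
\end{aligned}
\end{align}
The coefficients are bounded and piecewise constant.

\begin{thm}
\label{thm:nonlinear}
The plant \eqref{example} has the following properties.
\begin{itemize}
\item[\rm (a)] There is a static feedback with $|\kappa(t,x)|\leq\sqrt2\|x\|$ which achieves $(\frac12,1)$. For $v=0$ the closed loop satisfies $\|x(t)\|^2\leq2e^{-(t-s)}\|x(s)\|^2$ for $t\geq s$.
\item[\rm (b)] No linear controller is uniformly passivating. More generally, there are no linear controller and $M>0$ such that, for all $s\le t$ and $x_0$, the trajectories started at $(s,x_0)$ satisfy
\begin{align}
\label{weak}
\int_s^tu^2\leq M^2\|x_0\|^2+\int_s^tv^2,\qquad\|x(t)\|^2\leq M^2\Big(\|x_0\|^2+\int_s^tv^2\Big).
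\end{align}
\end{itemize}
\end{thm}

\begin{proof}
(a) For $0<\theta<1$ let
\[
N_\theta(p)\coloneqq(1-\theta)\|p\|^2+\theta(|p_1|+|p_2|)^2,\qquad H_\theta(x)\coloneqq\max_{p\in\R^2}\big(2p^Tx-N_\theta(p)\big).
\]
From $\|p\|^2\leq N_\theta(p)\leq2\|p\|^2$ we get $\frac12\|x\|^2\leq H_\theta(x)\leq\|x\|^2$. Since $N_\theta$ is strongly convex, the maximizer $p=p(x)$ is unique and globally Lipschitz, and $\nabla H_\theta=2p$. Optimality under rescaling of the single coordinate $p_i$ gives $p_ix_i=p_i^2+\theta|p_1p_2|$. Hence
\begin{align}
\label{opt}
p^Tx=N_\theta(p)=H_\theta(x),\qquad p_1x_1-p_2x_2=p_1^2-p_2^2,
\end{align}
and in particular $\|p\|\leq\|x\|$.

In block $j$ we take $\theta=\theta_j$. We set $u=0$ in phase 0 and $u=-\sqrt2p_i(x)$ in phase $i=1,2$. By \eqref{opt} and $N_\theta(p)\geq\theta(p_1+p_2)^2$, we have in phase 0
\[
\ddt H_\theta(x)=-2N_\theta(p)+2\sqrt{2\theta}(p_1+p_2)v\leq v^2.
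\]
In phase 1 we have
\[
\ddt H_\theta(x)=-2\|p\|^2+2\sqrt2p_2v=v^2-u^2-(v-\sqrt2p_2)^2,
\]
and phase 2 is symmetric. At the end of a block $\theta$ increases, which does not increase $H_\theta$. So we have found a storage function which satisfies \eqref{bounds} with $(\alpha,\beta)=(\frac12,1)$. For $v=0$ both formulas give $\ddt H_\theta\leq-H_\theta$, and the exponential estimate follows.

(b) The estimate \eqref{estimate} implies \eqref{weak} for some $M$. Suppose that a linear controller satisfies \eqref{weak}. Fix $\delta\in(0,1)$ and a block $j$. Let $s$ be the beginning of its phase 1 and $\tau\coloneqq s+4j$ its end. We write $\psi(v)$ for the trajectory started at $(0,0)$ with port input $v$, and $\varphi$ for the trajectory started at $(s,(\delta,-\delta)^T)$ with $v=0$.

Let $v_0$ be supported in phase 0 of the block, where it is a positive multiple of $e^t$ with $\|v_0\|_{L^2}=1$. The controller is causal, and $u$ does not act in phase 0. Hence the state of $\psi(v_0)$ at time $s$ is $(\rho,\rho)^T$ with $\rho=\sqrt{\theta_j(1-e^{-2j})}$. Put $\xi\coloneqq\rho+\delta\leq2$. Let $v_1(t)\coloneqq\sqrt2\xi e^{t-s}$ in phase 1 of the block and $v_1\coloneqq0$ elsewhere, so that $\|v_1\|_{L^2}^2=\xi^2(e^{2j}-1)$. We consider
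\[
\omega_+\coloneqq\psi(v_0)+\varphi,\qquad\omega_-\coloneqq\psi(v_0+v_1)-\varphi,\qquad\Gamma(\omega)\coloneqq\int_0^\tau(u^2-v^2).
\]
Both $\omega_+$ and $\omega_-$ solve \eqref{example} on $[s,\tau]$. To bound their controls from below, we use that $\dot z=z+\sqrt2u$ on $[0,T]$ implies
\begin{align}
\label{cost}
\|u\|_{L^2(0,T)}\geq|z(0)|-e^{-T}|z(T)|.
\end{align}

For $\omega_+$ we have $x_1(s)=\xi$. The second estimate in \eqref{weak}, applied to each summand, gives $\|x(s+j)\|\leq3M$. By \eqref{cost} in phase 1, $\|u\|_{L^2(0,\tau)}\geq\xi-3Me^{-j}$.

For $\omega_-$ we have $x_2(t)=\xi e^{t-s}$ in phase 1, and \eqref{weak} gives $\|x(\tau)\|\leq M(1+2e^j+\sqrt2)\leq3Me^j$. By \eqref{cost} in phase 2, $\|u\|_{L^2(0,\tau)}\geq\xi e^j-3Me^{-2j}$. In both cases it follows that
\[
\Gamma(\omega_\pm)\geq\xi^2-1-12Me^{-j}.
\]

On the other hand, the parallelogram identity and the first estimate in \eqref{weak} give
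\[
\tfrac12\big(\Gamma(\omega_+)+\Gamma(\omega_-)\big)=\Gamma\big(\psi(v_0+\tfrac12v_1)\big)+\Gamma\big(\varphi+\psi(-\tfrac12v_1)\big)\leq0+2M^2\delta^2.
\]
Letting $j\to\infty$, we obtain $(1+\delta)^2-1\leq2M^2\delta^2$. This is false for small $\delta$.
\end{proof}

\begin{rem}
As $j\to\infty$, the storage function $H_{\theta_j}$ tends to $\max\{x_1^2,x_2^2\}$, and the corner of this function at $(1,1)^T$ is the obstruction in (b). Accordingly, the feedback in (a) has a uniform linear growth bound, but its Lipschitz constant is unbounded in $t$.

The separation occurs exactly at gain one, so it is consistent with the results on infimal gains quoted in the introduction. For the supply rate $\gamma^2v^2-u^2$ with $\gamma>1$, the inverse of $\left[\begin{smallmatrix}1&\gamma^{-2}\\\gamma^{-2}&1\end{smallmatrix}\right]$ solves \eqref{kyp} in all phases. Its condition number tends to infinity as $\gamma\to1$.
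\end{rem}

\begin{rem}
The order two is minimal. Let $n=1$ in \eqref{plant}, \eqref{supply}, and let some static feedback have a storage function $V$ with \eqref{bounds}. By \eqref{pair} and \eqref{square}, the function $V^*(t,p)\coloneqq\sup_x(2px-V(t,x))$ satisfies $V^*(t,p(t))\geq V^*(s,p(s))+\int_s^tg$ along dual trajectories. Applying this to all multiples of a dual trajectory shows that $Z(t)\coloneqq\sup_{p\neq0}V^*(t,p)/p^2\in[1/\beta,1/\alpha]$ satisfies \eqref{Z2}. By Step~2 in the proof of Theorem~\ref{thm:linear}, a static linear feedback achieves $(\alpha,\beta)$.
\end{rem}

A quantitative gap is already present for constant coefficients. Here Theorem~\ref{thm:linear} reduces the bound for all linear controllers to a single matrix inequality.

\begin{thm}
\label{thm:lti}
For each $\varepsilon\in(0,1)$ there is a time-invariant plant of order three with supply rate $v^2-\|u\|^2$ such that
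\begin{itemize}
\item[\rm (a)] a time-invariant, globally Lipschitz state feedback achieves $(\frac16,10)$;
\item[\rm (b)] every linear controller that achieves some $(\alpha,\beta)$ has $\alpha\leq16\varepsilon$.
\end{itemize}
\end{thm}

\begin{proof}
For parameters $\Omega,k>0$, to be chosen below, let
\[
A_0\coloneqq\begin{bmatrix}0&1/\varepsilon\\-\varepsilon&0\end{bmatrix},\qquad W\coloneqq\diag(0,\varepsilon/2)-\Omega(A_0+A_0^T).
\]
Since $\det W<0$, we can write $W=cc^T-bb^T$ with $b,c\in\R^2$. The plant has the state $x=(\xi,x_3)\in\R^2\times\R$ and is given by
\[
\dot\xi=\Omega A_0\xi+\begin{bmatrix}x_3\\0\end{bmatrix}+bu_1+cv,\qquad\dot x_3=ku_2.
\]

(b) Theorem~\ref{thm:linear} provides a constant solution $Q\geq\frac\alpha4I$ of \eqref{kyp}. By a Schur complement, $Z\coloneqq Q^{-1}$ satisfies
\[
AZ+ZA^T+GG^T-BB^T\leq0.
\]
We multiply by $\diag(\varepsilon^2,1,0)$ and take the trace. As $\diag(\varepsilon^2,1)A_0$ is skew-symmetric, we obtain $2\varepsilon^2Z_{13}+\varepsilon/2\leq0$. Hence $4/\alpha\geq|Z_{13}|\geq1/(4\varepsilon)$.

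(a) We first treat $x_3$ as a control and then use backstepping. For $p\in\R^2\setminus\{0\}$ let
\[
\nu(p)\coloneqq-\frac{p_1\|p\|}{\sqrt{p_1^2+\varepsilon^2p_2^2}},\qquad f(p)\coloneqq\frac\varepsilon2p_2^2+2p_1\nu(p).
\]
The orbits of $\dot p=A_0^Tp$ are the multiples of the ellipse $(\varepsilon\cos t,\sin t)$. On this ellipse $f\leq\frac\varepsilon2\sin^2t-2\varepsilon\cos^2t\,|\sin t|$, so the mean of $f$ is at most $\varepsilon(\frac14-\frac4{3\pi})<0$. Integrating the difference between the mean and $f$ along the ellipse, we obtain a function $\phi$ which is positively homogeneous of degree two, smooth away from zero, and satisfies
\begin{align}
\label{avg}
\nabla\phi(p)^TA_0^Tp+f(p)<0,\qquad p\neq0.
\end{align}

Choose $\Omega$ so large that the Hessian of $N(p)\coloneqq\|p\|^2+\phi(p)/\Omega$ lies between $I$ and $4I$ for $p\neq0$. Let $U(\xi)\coloneqq\max_p(2p^T\xi-N(p))$, with maximizer $p=p(\xi)$. Then $U$ is smooth away from zero, $\nabla U=2p$, $2\xi=\nabla N(p)$ and $U(\xi)=N(p)$. Moreover,
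\[
\tfrac12\|\xi\|^2\leq U(\xi)\leq2\|\xi\|^2,\qquad\nu(p)^2\leq\|p\|^2\leq2U(\xi)\leq4\|\xi\|^2.
\]

Let $\chi:\R\to[0,1]$ be smooth and compactly supported, with $\chi=1$ on $[-2,2]$ and $|\chi'|\leq\frac14$. Put $\mu(x)\coloneqq\chi(x_3/\|\xi\|)\,\nu(p(\xi))$ for $\xi\neq0$ and $\mu(x)\coloneqq0$ otherwise, and define
\[
H(x)\coloneqq U(\xi)+(x_3-\mu(x))^2.
\]
This function is positively homogeneous of degree two and smooth away from zero, and the above bounds give $\frac16\|x\|^2\leq H(x)\leq10\|x\|^2$. In particular, $\eta\coloneqq\frac12\nabla H$ is globally Lipschitz. We write
\[
h(x)\coloneqq2\eta^TAx+\|G^T\eta\|^2-\|B^T\eta\|^2=h_0(x)-k^2\eta_3^2,
\]
where $h_0$ is continuous and independent of $k$.

Let $x\neq0$ and $\eta_3=0$. Since $|\partial\mu/\partial x_3|\leq\frac12$, we have $x_3=\mu(x)$. Hence $|x_3|\leq2\|\xi\|$, which implies $x_3=\nu(p)$ and $\eta=(p,0)$ with $p\neq0$. At such a point, \eqref{avg} gives
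\[
h_0(x)=\Omega p^TA_0\nabla N(p)+2p_1\nu(p)+p^TWp=\nabla\phi(p)^TA_0^Tp+f(p)<0.
\]
By compactness of the unit sphere and homogeneity, $h\leq0$ on $\R^3$ for large $k$. For such $k$ the feedback $u=-B^T\eta(x)$ yields
\[
\ddt H(x)=h(x)+v^2-\|u\|^2-(v-G^T\eta)^2\leq v^2-\|u\|^2.\qedhere
\]
\end{proof}

\section{Conclusion}

For plants \eqref{plant} with supply rate \eqref{supply}, uniform passivation by a causal linear controller is equivalent to the existence of a bounded and uniformly positive definite admissible solution of \eqref{kyp}. Within the class of linear controllers, static feedback and quadratic Hamiltonians therefore suffice, at a cost of optimal order $n^2$ in the ratio of the energy bounds. Nonlinear feedback with a nonquadratic storage function can achieve strictly more from order two on. We have not treated descriptor systems of higher index or controls that are not penalized in the supply rate. We also leave open whether a single time-invariant plant can be uniformly passivated by a nonlinear feedback but by no linear one.

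\end{document}
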